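# Stochastic Car Dispatching and Pricing: A Complexity Dichotomy for Mixed Poisson Demand

Claude

*Autonomous unpublished manuscript*

## Abstract

A ridesharing platform that posts one price per trip can plan by network flow if the expected income of every trip is concave in the number of drivers sent. We ask which random demands keep this planning problem tractable, when valuations are i.i.d. and independent of the number of riders. We show that any one fixed demand distribution with non-concave income makes the problem NP-hard. This can happen with Poisson arrivals and Myerson-regular valuations, and with a fixed number of uniformly distributed valuations. For Poisson arrivals with a random intensity, we prove that income is concave whenever both the revenue curve of the valuations and the truncated mean of the intensity have non-increasing elasticity. Neither condition can be weakened: if either fails, a suitable partner satisfying the other makes the problem NP-hard in a large enough market.

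## 1 Introduction

A ridesharing platform must commit drivers and prices before it knows who will request a ride. Zhao et al. [2022] model this task as a flow problem in which each spatiotemporal arc earns a non-linear reward. They solve it by minimum cost circulation when the rewards are *regular*, meaning that each additional driver adds no more than the previous one.

One might expect randomness to smooth the rewards and so promote regularity. However, consider a trip with exactly 100 riders whose valuations are independent and uniform on $[2,3]$. With the best price for each number of drivers, the 99th driver adds less than $1.44$ to the expected income, while the 100th adds more than $1.69$. This raises a question. Is such a failure only an obstacle for one algorithm, or can noise alone make dispatching hard? If it can, which demands are safe?

Our answer has three parts.

1. We show that every irregular demand distribution makes dispatching NP-hard on its own, even with zero costs and five time slots. Examples include Poisson arrivals with a Myerson-regular valuation distribution. They also include every bounded rider count that can reach four, paired with suitable Pareto valuations (Section 3).
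2. For mixed Poisson arrivals, we prove regularity when two curves are log-log concave. One curve describes the valuations and the other describes the random intensity. No densities are assumed (Section 4).
3. We show that each condition is necessary for this guarantee when the other curve and the market size are allowed to vary (Section 5). This gives a complexity dichotomy (Section 6).

**Related Works.** The closest work is Zhao et al. [2022], whose model and algorithm we use. Their NP-hardness proof builds deterministic order lists tailored to a Set Cover instance, whereas ours must work with a prescribed distribution. They also check the regularity of Gaussian-Poisson demand numerically, and leave its proof and the study of other distributions open. That demand is a constant-intensity case of Theorem 2. Chen et al. [2017] obtain concavity in a non-atomic dispatching model by randomizing prices, following the ironing of Myerson [1981].

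A single arc is a price-setting newsvendor. Song et al. [2009], Kocabıyıkoğlu and Popescu [2011], and Lu and Simchi-Levi [2013] derive concavity or unimodality for continuous demand from elasticity, failure-rate or log-concavity conditions. Our conditions are in this tradition, but our demand is discrete and the shape of its noise changes with the price. Schulte and Sachs [2020] study the newsvendor with Poisson demand of known rate. Gallego and van Ryzin [1994] prove concavity in inventory when prices can change over time, and Dütting et al. [2016] compare static and dynamic prices for a fixed number of buyers. Our reduction is related to degree constraints with gaps. Gaps of length one are tractable in the general factor problem [Cornuéjols, 1988], which is why we use two layers of trips.

## 2 Preliminaries

An instance consists of spatiotemporal states $(l,t)$, a number of drivers starting at each state, and positive integer travel times. An arc from $(l,t)$ to $(l',t')$ is *admissible* if $t'-t$ is at least the travel time from $l$ to $l'$ at time $t$. Let $Q$ be the set of admissible arcs. Each driver who uses $e\in Q$ incurs a cost $c_e$, and drivers may leave at any state.

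The *demand* on an arc is a random number $X$ of riders with i.i.d. valuations, independent of $X$. Write $\bar F(p)=\Pr[v\ge p]$. Throughout, we assume $0<\mathbb E X<\infty$ and $0<\sup_{p\ge0}p\bar F(p)<\infty$. The price is posted before the demand is realized, so $n$ drivers earn the expected income

$$I(n)=\sup_{p\ge0}\;p\cdot\mathbb E\min\{n,\mathrm{Bin}(X,\bar F(p))\}.$$

An arc may also have no demand, in which case $I\equiv0$.

A *plan* is an integral flow $f$ of drivers. The *Stochastic Maximum Revenue Car Dispatching* problem asks for a plan that maximizes $\sum_{e\in Q}(I_e(f_e)-c_ef_e)$. Since $I_e$ is non-decreasing, separate edges for empty driving are unnecessary.

**Definition 1 (Regularity).** A demand is *regular* if $I(n-1)+I(n+1)\le2I(n)$ for all $n\ge1$.

We have $I(0)=0$. Moreover, $I$ is bounded and $I(n)/n$ is non-increasing, so the inequality always holds for $n=1$.

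The count $X$ is *mixed Poisson* with *intensity* $\Lambda\ge0$ if, given $\Lambda$, it is Poisson with mean $\Lambda$. For $u,z>0$, define the *revenue curve* and the *intensity curve*

$$R(u)=\sup_{p\ge0}\,p\min\{u,\bar F(p)\},\qquad k(z)=\mathbb E\min\{z,\Lambda\}.$$

Thus $R$ is the income function of a noiseless market with a unit mass of riders. Both curves are positive, bounded and non-decreasing, and $R(u)/u$ and $k(z)/z$ are non-increasing.

**Definition 2 (Log-log concavity).** A function $g:(0,\infty)\to(0,\infty)$ is *log-log concave* if $x\mapsto\log g(e^x)$ is concave. For differentiable $g$, this says that the elasticity $zg'(z)/g(z)$ is non-increasing.

Let $G_1<G_2<\cdots$ be the points of a unit-rate Poisson process, independent of everything else.

**Lemma 1.** *Let $h_n(u)=\mathbb E\min\{n,\mathrm{Bin}(X,u)\}/u$ for $n\ge1$. Then*

$$I(n)=\sup_{0<u\le1}R(u)h_n(u).$$

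*If $X$ is mixed Poisson, then $h_n(u)=\mathbb E\,k(G_n/u)$.*

*Proof.* Serving the riders in order shows that

$$h_n(u)=\sum_{i\ge1}\Pr[X\ge i]\Pr[\mathrm{Bin}(i-1,u)<n].$$

So $h_n(u)$ is non-increasing, while $uh_n(u)$ is non-decreasing. For $\bar F(p)>0$, it follows that

$$p\min\{u,\bar F(p)\}h_n(u)\le p\bar F(p)h_n(\bar F(p)),$$

with equality at $u=\bar F(p)$. This proves the first claim.

Next, $\mathbb E\min\{n,\mathrm{Pois}(\mu)\}=\mathbb E\min\{\mu,G_n\}$, because both sides vanish at $\mu=0$ and have derivative $\Pr[G_n>\mu]$. Put $\mu=\Lambda u$, average over $\Lambda$, and divide by $u$. ∎

## 3 Irregular Demand: One Distribution Suffices for Hardness

We first show that no violation of regularity is harmless. The proof of Theorem 1 is in Appendix A.1.

**Theorem 1.** *Fix any irregular demand $\mathcal D$. Finding an optimal plan is NP-hard, even if every arc has demand $\mathcal D$ or no demand, all costs are zero, and there are five time slots. The same holds for finding a plan within some additive constant that depends only on $\mathcal D$.*

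Irregularity can be caused by noise alone. In each example below, the noiseless income $R$ is concave. The calculations are in Appendix A.2.

**Proposition 1.** *The following demands are irregular.*

1. *$X$ is Poisson with mean $1$, and $v=\frac1{20}+\min\{1/U,200\}$ with $U$ uniform on $(0,1]$. These valuations are Myerson-regular, that is, their revenue is concave in the sale probability.*
2. *$X=100$, and $v$ is uniform on $[2,3]$.*
3. *$X$ is any bounded count whose largest possible value is at least $4$, and $v=U^{\alpha-1}$ is Pareto with $\alpha>0$ small enough, depending on $X$.*

Part 1 shows that concavity of $R$ does not suffice. Parts 2 and 3 show that the count matters even for standard valuation distributions.

## 4 Mixed Poisson Demand: Regularity from Log-Log Concavity

Our main positive result is the following.

**Theorem 2.** *If $X$ is mixed Poisson and both $R$ and $k$ are log-log concave, then the demand is regular.*

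The conditions are easy to check. Call a random variable $Y$ *IGFR* if $t\mapsto\Pr[Y\ge e^t]$ is log-concave. This is the increasing generalized failure rate property [Lariviere, 2006]. It holds for positive constants, for Gaussians and their positive parts, and for uniform, gamma, lognormal and Pareto variables.

**Proposition 2.** *If $v$ is IGFR, then $R$ is log-log concave. If $\Lambda$ is IGFR, then $k$ is log-log concave.*

*Proof.* We have $\log R(e^x)=\sup_t\,(t+\min\{x,\log\bar F(e^t)\})$, which is a partial supremum of a jointly concave function. Also,

$$k(e^x)=\int \mathbf 1[t\le x]\,e^t\Pr[\Lambda\ge e^t]\,dt,$$

and marginals of log-concave functions are log-concave [Prékopa, 1973]. ∎

Theorem 2 cannot be proved by conditioning on $\Lambda$, since one price must serve all values of $\Lambda$. We instead arrange the functions $h_n$ in a chain and compare neighbors by a downward induction. To start the induction, we smooth the intensity curve and truncate the chain.

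### 4.1 A Finite Chain

A *smooth kernel* is a finite product

$$K(y)=C\prod_i\left(1+e^{\gamma(a_i-y)}\right)^{-\pi_i/\gamma},$$

where $a_i\in\mathbb R$, $C,\gamma,\pi_i>0$ and $\sum_i\pi_i=1$. It stands in for $k(e^y)$. For an integer $N$, set $K_N=K$ and $K_{N+1}=K+K'/N$, and let

$$K_n(y)=\int_0^\infty ne^{-nt}K_{n+1}(y-t)\,dt\qquad(1\le n<N).\tag{1}$$

Then $K_{n+1}=K_n+K_n'/n$ for all $1\le n\le N$. With $\beta_n=K_n'/K_n$, this gives

$$\frac{K_{n+1}}{K_n}=1+\frac{\beta_n}{n},\qquad \beta_n'=-(n+\beta_n)(\beta_n-\beta_{n+1}).\tag{2}$$

One may picture $\beta_1,\beta_2,\ldots$ as particles moving down the interval $(0,1)$, each following the next. Write $y_n=\beta_n^{-1}$, and define

$$\delta_n(s)=-\frac{\beta_n'(y_n(s))}{n+s}.$$

For $n\le N$, this is the gap between particles $n$ and $n+1$ at the moment particle $n$ passes $s$. The next lemma, proved in Appendix A.3, justifies these definitions.

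**Lemma 2.** *Fix a smooth kernel. For all large enough $N$:*

1. *For $1\le n\le N+1$, the function $\beta_n$ has negative derivative and maps $\mathbb R$ onto $(0,1)$.*
2. *For $1\le n\le N$, $\ \delta_n(s)/(1-s)\to\gamma/(n+1)$ as $s\to1$.*
3. *$\delta_{N+1}\le\delta_N$ on $(0,1)$.*

Take $N$ this large. The key step is that the last inequality propagates down the whole chain. We use a first-contact argument, in the spirit of the maximum principle proofs of Li and Yau [1986].

**Lemma 3.** *For $2\le n\le N$, we have $\delta_n<\delta_{n-1}$ on $(0,1)$.*

*Proof.* Let $\phi_n(s)=\beta_{n+1}(y_n(s))=s-\delta_n(s)$. By the chain rule,

$$\phi_n'(s)=\frac{(n+1+\phi_n(s))\,\delta_{n+1}(\phi_n(s))}{(n+s)\,\delta_n(s)}.\tag{3}$$

We induct downward from $n=N$, so we may assume $\delta_{n+1}\le\delta_n$. By part 2 of Lemma 2, $\delta_n<\delta_{n-1}$ near $1$. If the claim fails, there is therefore a largest $s\in(0,1)$ with $\delta_n(s)=\delta_{n-1}(s)$.

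The functions $\phi_n$ and $\phi_{n-1}$ take a common value $t\in(0,1)$ at $s$, and $\phi_n>\phi_{n-1}$ on $(s,1)$. Hence $\phi_n'(s)\ge\phi_{n-1}'(s)>0$. However, (3) gives

$$\frac{\phi_n'(s)}{\phi_{n-1}'(s)}=\frac{(n+1+t)(n-1+s)}{(n+t)(n+s)}\cdot\frac{\delta_{n+1}(t)}{\delta_n(t)}<1,$$

because $(n+1+t)(n-1+s)-(n+t)(n+s)=s-t-1<0$. This is a contradiction. ∎

### 4.2 From Gaps to Income

For $\alpha\in(0,1)$, let $M_n=\max_yK_n(y)e^{-\alpha y}$. The maximum is attained at $y_n(\alpha)$. This quantity plays the role of the income under the revenue curve $u^\alpha$.

**Lemma 4.** *For $2\le n\le N$ and $\alpha\in(0,1)$, we have $M_{n-1}+M_{n+1}\le2M_n$.*

*Proof.* Since $\beta_{n+1}<\beta_n$, we have $y_{n+1}(\alpha)<y_n(\alpha)$. By (2),

$$\log\frac{M_{n+1}}{M_n}=\log\left(1+\frac\alpha n\right)+\int_{y_{n+1}(\alpha)}^{y_n(\alpha)}(\alpha-\beta_{n+1}(y))\,dy.$$

Substitute $y=y_n(s)$. Then $\beta_{n+1}(y)=s-\delta_n(s)$ and $dy=-ds/((n+s)\delta_n(s))$. The new variable ranges over those $s\ge\alpha$ with $s-\delta_n(s)\le\alpha$. We obtain

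$$\log\frac{M_{n+1}}{M_n}=\int_0^1\frac{\omega_n(s)}{n+s}\,ds,\qquad \omega_n(s)=\left(1-\frac{(s-\alpha)_+}{\delta_n(s)}\right)_+ .$$

The same formula holds with $n-1$ in place of $n$. By Lemma 3, $0\le\omega_n\le\omega_{n-1}\le1$.

Choose $t\in[0,1]$ so that $\int_0^1\frac{\omega_n(s)}{n+s}\,ds=\int_t^1\frac{ds}{n+s}$. The function $(\omega_n(s)-\mathbf 1[s>t])/(n+s)$ then has integral zero. It is non-negative before $t$ and non-positive after $t$, so its integral against the decreasing function $(n+s)/(n-1+s)$ is non-negative. Therefore

$$\log\frac{M_n}{M_{n-1}}\ge\int_0^1\frac{\omega_n(s)}{n-1+s}\,ds\ge\int_t^1\frac{ds}{n-1+s}.$$

It follows that

$$\frac{M_{n+1}+M_{n-1}}{M_n}\le\frac{n+1}{n+t}+\frac{n-1+t}{n}=2-(1-t)\left(\frac1n-\frac1{n+t}\right)\le2.\qquad∎$$

We now remove the truncation and the smoothing.

**Lemma 5.** *Suppose $k$ is log-log concave, and let $H_n(y)=\mathbb E\,k(e^yG_n)$. For all $n\ge2$, $\theta\in(0,1)$ and $x,x'\in\mathbb R$,*

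$$2H_n(\theta x+(1-\theta)x')\ge\left(\frac{H_{n-1}(x)}{\theta}\right)^{\theta}\left(\frac{H_{n+1}(x')}{1-\theta}\right)^{1-\theta}.\tag{4}$$

*Proof.* We first prove (4) with the functions $K_j$ in place of $H_j$. Put $y=\theta x+(1-\theta)x'$ and $\alpha=\beta_n(y)$. Then

$$K_n(y)=M_ne^{\alpha y},\qquad K_{n-1}(x)\le M_{n-1}e^{\alpha x},\qquad K_{n+1}(x')\le M_{n+1}e^{\alpha x'}.$$

By the weighted AM–GM inequality, the right side of (4) is at most $(M_{n-1}+M_{n+1})e^{\alpha y}$. By Lemma 4, this is at most $2K_n(y)$.

Next we let $N\to\infty$. The variables $\log(G_{j+1}/G_j)$ are independent exponentials with rates $j$. So (1) gives

$$K_n(y+\log N)=\mathbb E\,K\big(y+\log G_n+\log(N/G_N)\big)\longrightarrow\mathbb E\,K(y+\log G_n),$$

by the law of large numbers and bounded convergence. Inequality (4) is preserved by a common translation and by pointwise limits. Hence it holds for the functions $\mathbb E\,K(y+\log G_n)$.

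Finally, $g(y)=\log k(e^y)$ is concave with slopes in $[0,1]$. Interpolate it linearly on a grid $a_1<\dots<a_r$, and extend with slope $1$ on the left and slope $0$ on the right. The result has the form $g(a_r)-\sum_i\pi_i(a_i-y)_+$, with $\pi_i\ge0$ and $\sum_i\pi_i=1$.

Replace each $(a_i-y)_+$ by $\gamma^{-1}\log(1+e^{\gamma(a_i-y)})$. This changes the function by at most $(\log2)/\gamma$, and produces the logarithm of a smooth kernel bounded by $\mathbb E\Lambda$. As the grid becomes finer and wider and $\gamma\to\infty$, these kernels converge pointwise to $k(e^y)$. Bounded convergence completes the proof. ∎

*Proof of Theorem 2.* By Lemma 1, $I(n)=\sup_{y\ge0}R(e^{-y})H_n(y)$. Fix $n\ge2$ and $x,x'\ge0$, and put

$$A=R(e^{-x})H_{n-1}(x),\qquad B=R(e^{-x'})H_{n+1}(x').$$

Let $\theta=A/(A+B)$ and $y=\theta x+(1-\theta)x'$. Log-log concavity of $R$ and Lemma 5 give

$$2I(n)\ge2R(e^{-y})H_n(y)\ge\left(\frac A\theta\right)^\theta\left(\frac B{1-\theta}\right)^{1-\theta}=A+B.$$

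Taking suprema over $x$ and $x'$ yields $2I(n)\ge I(n-1)+I(n+1)$. ∎

## 5 Mixed Poisson Demand: Necessity of Both Conditions

A particular demand may be regular without meeting the hypotheses of Theorem 2. However, neither of the two classes can be enlarged if the guarantee is to hold at every market size.

**Theorem 3.**

1. *For every valuation distribution whose $R$ is not log-log concave, there is a bounded intensity with log-log concave $k$ such that the resulting demand is irregular.*
2. *For every intensity $\Lambda$ whose $k$ is not log-log concave, there is a bounded valuation distribution with log-log concave $R$ such that the demand with intensity $\lambda\Lambda$ is irregular for all large enough $\lambda$.*

*Proof.* **The large-market limit.** Let $I_\lambda$ be the income under intensity $\lambda\Lambda$, and let

$$J(z)=\sup_{u>0}R(u)k(z/u).$$

Since $R$ is constant on $[1,\infty)$, this supremum may be restricted to $u\le1$. Monotonicity of $k(z)$ and $k(z)/z$ gives $\min\{1,w\}k(z)\le k(wz)\le\max\{1,w\}k(z)$. With $W=G_n/(\lambda z)$, Lemma 1 therefore yields

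$$\mathbb E\min\{1,W\}\,J(z)\le I_\lambda(n)/\lambda\le\mathbb E\max\{1,W\}\,J(z).$$

If $\lambda\to\infty$ and $n/\lambda\to z$, then $W\to1$ in $L^1$, so $I_\lambda(n)/\lambda\to J(z)$. Thus, if $I_\lambda$ is concave for arbitrarily large $\lambda$, then $J$ is concave. It suffices to choose the missing curve so that $J$ is not concave.

**The partner curve.** For $\alpha\in(0,1)$ and $\ell>0$, the function $\psi(z)=\min\{z,z^\alpha,e^{\alpha\ell}\}$ is log-log concave. It can play either role:

- It is the intensity curve of the bounded variable with $\Pr[\Lambda>z]=\psi'(z+)$.
- The function $\psi(e^\ell u)$ is the revenue curve of the bounded valuation $v=\psi(e^\ell U)/U$.

Let $g(x)$ be $\log R(e^x)$ in part 1 and $\log k(e^x)$ in part 2. It is non-decreasing, $1$-Lipschitz and not concave. Up to a translation of $y$, the function $j(y)=\log J(e^y)$ is

$$j(y)=\sup_t\big(g(y-t)+\min\{t,\alpha t,\alpha\ell\}\big)=\alpha y+\max_{x\in[y-\ell,y]}\tilde g(x),\tag{5}$$

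where $\tilde g(x)=g(x)-\alpha x$. The slope bounds on $g$ allow us to restrict to $t\in[0,\ell]$ in the second equality.

**Choosing $\alpha$ and $\ell$.** Take $x_0<x_1<x_2$ such that $g(x_1)$ lies strictly below the chord over $[x_0,x_2]$. Let $\alpha$ be the slope of this chord. Then $0<\alpha<1$, since slope $0$ or $1$ would force $g$ to be linear there. We have $\tilde g(x_1)<\tilde g(x_0)=\tilde g(x_2)$.

A Lipschitz function maps the set where its derivative is zero or undefined to a null set. So there is a level $h\in(\tilde g(x_1),\tilde g(x_0))$ such that $\tilde g'$ exists and is non-zero wherever $\tilde g=h$. Let $(x^-,x^+)$ be the component of $\{\tilde g<h\}$ containing $x_1$, and set $\ell=x^+-x^-$. Then $\tilde g'(x^-)<0<\tilde g'(x^+)$.

At $y=x^+$, the maximum in (5) is attained at both ends of the window. If $J$ were concave, $j$ would have one-sided derivatives with $j'_+\le j'_-$. But sliding the window to the right and to the left gives

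$$j'_+(x^+)\ge\alpha+\tilde g'(x^+)>\alpha+\tilde g'(x^-)\ge j'_-(x^+).$$

Hence $J$ is not concave. For part 1, note also that scaling an intensity preserves boundedness and log-log concavity of its curve. ∎

## 6 Computational Complexity Analysis

Call a demand *hard* if dispatching is NP-hard when every arc has that demand or none. Incomes are generally irrational, so the algorithm below takes estimates of them as input.

**Theorem 4 (Dichotomy).** *Consider mixed Poisson demands.*

1. *Suppose $R$ and $k$ are log-log concave on every arc with demand. Given rational estimates within $\varepsilon$ of all $I_e(n)$, for $n$ up to the number of drivers, a plan within $2\varepsilon|Q|$ of the optimum can be found in polynomial time.*
2. *Every valuation distribution whose $R$ is not log-log concave forms a hard demand with some intensity whose $k$ is log-log concave.*
3. *For every intensity whose $k$ is not log-log concave, all large enough multiples of it form hard demands with some valuation distribution whose $R$ is log-log concave.*

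*Proof.* Parts 2 and 3 follow from Theorems 1 and 3.

For part 1, replace the estimates on each arc by their concave envelope. By Theorem 2, $I_e+\varepsilon$ is a concave upper bound on the estimates, so the envelope is within $\varepsilon$ of $I_e$. The edge decomposition algorithm of Zhao et al. [2022, Theorem 2] finds an optimal integral flow for tabulated concave rewards in polynomial time. Passing between true and estimated rewards changes the revenue of any plan by at most $\varepsilon|Q|$. ∎

## 7 Conclusion

Noise can make car dispatching NP-hard even when every noiseless revenue curve is concave. For mixed Poisson arrivals, log-log concavity of the revenue and intensity curves prevents this. Neither condition can be relaxed while keeping the guarantee for all partners and market sizes. Outside the mixed Poisson family, we ruled out such a guarantee for every bounded count that can reach four. Classifying the remaining count distributions is open.

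## A Omitted Proofs

### A.1 Proof of Theorem 1

**A supporting line with a gap.** Suppose $I(n-1)+I(n+1)>2I(n)$. Then $I(n+1)>I(n)$. As functions of $\sigma>0$, both

$$\max_{j<n}(I(j)-\sigma j)\qquad\text{and}\qquad\max_{j>n}(I(j)-\sigma j)$$

are finite and continuous. The second is larger for small $\sigma$, and the first is larger for large $\sigma$. Fix $\sigma>0$ at which they share a value $w$. Then $I(j)\le w+\sigma j$ for all $j$, and the inequality is strict at $j=n$.

Let $Z$ be the set of $j$ where equality holds. It is finite because $I$ is bounded. It has consecutive elements $a<n<b$, so $d=b-a\ge2$.

Also, $z=\min Z\ge1$. Otherwise $w=0$, and $I(n)\ge nI(b)/b=\sigma n$ would contradict strictness at $n$. Finally, put

$$\eta=\min\Big\{\sigma,\ \min_{j\notin Z}\,(w+\sigma j-I(j))\Big\}>0.$$

All these constants depend only on $\mathcal D$.

**The instance.** We reduce from 3-Dimensional Matching [Karp, 1972]. We are given disjoint sets $A,B,C$ of size $q$ and a family $\mathcal T\subseteq A\times B\times C$. The question is whether some $q$ triples cover all elements. Let $L=a|\mathcal T|+dq$.

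- **(Elements.)** At time 1, each element of $A$ is a location with one driver. Each element of $B$ is a location with $d-1$ drivers.
- **(Choice arcs.)** Each triple has a *choice arc* from time 2 to time 3, with $a$ drivers starting at its tail. The tail is reachable from the triple's elements in $A$ and $B$.
- **(Final arcs.)** There are $L$ *final arcs* from time 4 to time 5, each with $z-1$ drivers starting at its tail. Each triple owns $a$ of them, reachable only from the head of its choice arc. Each element of $C$ owns $d$ of them, reachable from the heads of the choice arcs of the triples containing it.

All endpoints are distinct locations. The listed moves take one time slot at the listed times, and all other moves take five. Choice arcs and final arcs have demand $\mathcal D$. No other arc has demand, and all costs are zero.

Call the $L$ drivers who start at times 1 and 2 *early*. The total flow is at most $L$ on choice arcs and at most $zL$ on final arcs. So every plan earns at most

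$$V=w(|\mathcal T|+L)+\sigma(L+zL).$$

A plan earns $V$ exactly when both totals are attained and every demand arc has flow in $Z$. Every other plan earns at most $V-\eta$.

**A matching gives revenue $V$.** Send the drivers of each element to its matched triple. Matched choice arcs then carry $b$ drivers, and the others carry $a$. Each triple sends one driver to each final arc it owns. Each matched triple sends its remaining $d$ drivers, one each, to the final arcs of its element of $C$. Every final arc now carries $z$ drivers.

**Revenue $V$ gives a matching.** In such a plan, all early drivers use choice arcs. So each choice arc has flow in $[a,b]\cap Z=\{a,b\}$, and exactly $q$ of them have flow $b$. Each of these $q$ triples uses all drivers of its elements in $A$ and $B$. Hence they cover $A$ and $B$.

Every final arc has flow at least $z$, so it needs an early driver. A triple with flow $a$ must therefore spend all its drivers on the final arcs it owns. Consequently, the final arcs of each element of $C$ are supplied by triples with flow $b$. Thus the same $q$ triples cover $C$.

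If a matching exists, any plan within $\eta/2$ of the optimum earns $V$ and reveals one. ∎

### A.2 Proof of Proposition 1

We use the inequality $(Y-n)_+\le\binom{Y}{n+1}$ for non-negative integers $Y$.

**Part 1.** Here $R(u)=u/20+\min\{1,200u\}$ on $(0,1]$. For $Y\sim\mathrm{Pois}(u)$,

$$h_n(u)=1-\frac{\mathbb E(Y-n)_+}{u}\ge1-\frac{u^n}{(n+1)!}.$$

Taking $u=1/200$ gives $I(1)\ge0.9975$. Taking $u=1/2$ gives $I(3)\ge1.025\cdot\frac{191}{192}>1.0196$.

For $u\le1$, the alternating series bound gives

$$\mathbb E(Y-2)_+=u-2+(2+u)e^{-u}\ge\frac{u^3}6-\frac{u^4}{12}\ge\frac{u^3}{12}.$$

Thus $I(2)\le1+\max_u(u/20-u^2/12)=1.0075$. Hence $I(1)+I(3)>2.017>2I(2)$.

**Part 2.** It suffices to consider prices $2+t$ with $t\in[0,1]$. The number of refusals is $Y\sim\mathrm{Bin}(100,t)$, and $100-j$ drivers serve $100-Y-(j-Y)_+$ riders. For $j=0$, the best choice is $t=0$, so $I(100)=200$.

For $j=1$, the income is

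$$(2+t)\big(100(1-t)-(1-t)^{100}\big)\le200-100t-2(1-t)^{100}.$$

The right side is largest when $(1-t)^{99}=1/2$. Hence $I(99)\le199-99(1-2^{-1/99})<198.31$.

For $j=2$, taking $t=0.02$ gives

$$I(98)\ge2.02\,\big(98-2(0.98)^{100}-2(0.98)^{99}\big)>196.87.$$

Therefore $I(99)-I(98)<1.44$, while $I(100)-I(99)>1.69$.

**Part 3.** Let $m\ge4$ be the largest possible value of $X$, and let $\mu=\mathbb EX$. Here $R(u)=u^\alpha$ on $(0,1]$, and $I(m)=\mu$. For $1\le n<m$,

$$\Pr[X=m]\,u^{n+1}\le\mathbb E(\mathrm{Bin}(X,u)-n)_+\le\binom m{n+1}u^{n+1}.$$

So $1-c_1u^n\le h_n(u)/\mu\le1-c_0u^n$, for positive constants $c_0,c_1$ depending only on $X$. Choosing $u=\alpha^{1/n}$ for the lower bound, we obtain

$$\alpha^{\alpha/n}(1-c_1\alpha)\le\frac{I(n)}\mu\le\max_{u>0}u^\alpha e^{-c_0u^n}=\left(\frac{\alpha}{enc_0}\right)^{\alpha/n}.$$

Thus $I(n)/\mu=1-\frac{\alpha}{n}\log\frac1\alpha+O(\alpha)$ as $\alpha\to0$. It follows that

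$$\frac{I(m)+I(m-2)-2I(m-1)}{\mu}=\frac{m-3}{(m-1)(m-2)}\,\alpha\log\frac1\alpha+O(\alpha),$$

which is positive for small $\alpha$. ∎

### A.3 Proof of Lemma 2

**The function $\beta_N$.** Write $b=K'/K=\sum_i\pi_i\rho_i$, where $\rho_i(y)=1/(1+e^{\gamma(y-a_i)})$. Each $\rho=\rho_i$ satisfies

$$\rho'=-\gamma\rho(1-\rho),\qquad\rho''=-\gamma(1-2\rho)\rho',\qquad\rho'''=\gamma^2(1-6\rho+6\rho^2)\rho'.$$

So $b'<0$, and $b$ maps $\mathbb R$ onto $(0,1)$. Moreover, $|b''|\le\gamma|b'|$ and $|b'''|\le\gamma^2|b'|$. As $y\to-\infty$, we have $1-b\sim\kappa e^{\gamma y}$ and $-b'\sim\gamma\kappa e^{\gamma y}$, where $\kappa=\sum_i\pi_ie^{-\gamma a_i}$. This proves parts 1 and 2 for $n=N$.

**The functions $\beta_n$ with $n<N$.** We induct downward. Differentiating (1) shows that $\beta_n(y)$ is an average of $\beta_{n+1}$ over $(-\infty,y)$ with positive weights. Hence $\beta_{n+1}<\beta_n<1$, so $\beta_n\to1$ at $-\infty$, and $\beta_n'<0$ by (2). Since $K_n$ is bounded, the limit of $\beta_n$ at $+\infty$ is $0$. This proves part 1 for $n<N$.

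As $y\to-\infty$, we have

$$K_n\sim A_ne^y,\qquad K_n-K_n'\sim B_ne^{(1+\gamma)y}$$

for $n=N$, with positive constants $A_N,B_N$. The integral (1) only uses values to the left of $y$. So the same relations hold for $n<N$, with

$$A_n=\frac n{n+1}A_{n+1},\qquad B_n=\frac n{n+1+\gamma}B_{n+1}.$$

Consequently $(1-\beta_{n+1})/(1-\beta_n)\to1+\gamma/(n+1)$, which is part 2.

**The function $\beta_{N+1}$.** Define $D$ on $(0,1)$ by $D(b(y))=-b'(y)$. It does not depend on $N$, and it tends to $0$ at both endpoints. At $s=b(y)$,

$$D'=-\frac{b''}{b'},\qquad DD''=\frac{b'''}{b'}-\left(\frac{b''}{b'}\right)^2.$$

Hence $0<D\le\gamma$, $|D'|\le\gamma$ and $|DD''|\le2\gamma^2$.

By (2), $\beta_{N+1}=\phi\circ b$, where $\phi(s)=s-D(s)/(N+s)$. For $N\ge2\gamma$,

$$\phi'(s)=1-\frac{D'(s)}{N+s}+\frac{D(s)}{(N+s)^2}\ge\frac12.$$

Also, $\phi(0+)=0$ and $\phi(1-)=1$. This proves part 1 for $n=N+1$.

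**Part 3.** Let $t=\phi(s)$. Since $s-t\le D(s)/N$, we have $D\ge D(s)/2$ on $[t,s]$, and hence $|D''|\le4\gamma^2/D(s)$ there. Taylor's theorem gives

$$\frac{D(t)}{D(s)}=1-\frac{D'(s)}{N+s}+O(N^{-2})=\phi'(s)+O(N^{-2}),$$

where the implied constants depend only on $\gamma$. Therefore

$$\frac{\delta_{N+1}(t)}{\delta_N(t)}=\frac{N+t}{N+1+t}\cdot\frac{\phi'(s)D(s)}{D(t)}\le\left(1-\frac1{N+2}\right)\big(1+O(N^{-2})\big).$$

For large $N$, this is less than $1$, uniformly in $t\in(0,1)$. ∎
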